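# Overlapping Horizons Can Make Ramp-Constrained Dispatch Chaotic and Its Feasibility Undecidable

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study whether a moving horizon of multiperiod optimal power flows amplifies errors in its own past dispatch. We take the simplest case: one bus, exact load forecasts, and time-invariant generators with strictly convex costs and ramp limits. Each horizon has $T$ periods, of which the first $K$ are executed. If $K=T$, the $\ell_1$ error never grows from one horizon to the next. For every $K<T$, any continuous piecewise affine self-map of a box is realized, over one cycle of a periodic load, by suitable generators with quadratic costs. In particular, the dispatch can be chaotic although every horizon problem on its path is strongly regular. There is also a fixed system for which it is undecidable whether a given initial dispatch leads to an infeasible horizon. These systems are specially constructed and depend on $T$ and $K$.**

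***Index Terms*—multiperiod OPF, moving horizon, ramp constraints, chaos, undecidability**

## I. Introduction

A multiperiod AC optimal power flow (ACOPF) schedules generators over several time periods linked by ramp constraints. In real-time operation it is solved over a moving horizon [1], [2], [3]: the beginning of the schedule is executed, new periods are appended, and the problem is solved again. The executed dispatch sets the first ramp constraints of the next problem, so the procedure is a feedback loop.

This feedback matters when the problems are solved inexactly. Kim and Anitescu [1] use the overlap of consecutive horizons to construct a warm-start. Building on strong regularity [4] and on [5], they bound the error of one quadratic programming (QP) step per horizon by the square of the parameter changes. Their bound compares an approximate and an exact solution for the same parameter. Once an approximate solution has been executed, however, the parameters of later horizons change too. We ask what becomes of such an error.

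We consider the ACOPF model of [1] on a single bus without shunts. Given the dispatch $p_k$ in period $k$, its real power part is

$$
\begin{aligned}
\underset{p}{\text{minimize}}\quad & \sum_{t=k+1}^{k+T}\sum_{g\in\mathcal G} f_g(p_{t,g}),\\
\text{subject to}\quad & \sum_{g\in\mathcal G}p_{t,g}=d_t, && \forall t,\\
& -r_g\le p_{t,g}-p_{t-1,g}\le r_g, && \forall t,\ \forall g\in\mathcal G,\\
& 0\le p_{t,g}\le \bar p_g, && \forall t,\ \forall g\in\mathcal G.
\end{aligned}\tag{1}
$$

Here $d_t$ is the load, and generator $g$ has a strictly convex cost $f_g$, a ramp limit $r_g>0$, and a capacity $\bar p_g$. Only the load depends on time. We call the unique solution of (1) the *plan*. Its first $K\le T$ periods are executed, and (1) is solved for $k=0,K,2K,\dots$. We call the executed sequence a *run*. The scheme of [1] has $K=1$.

In this paper, we show that the answer depends on whether the horizons overlap. For $K=T$, the loop is nonexpansive. For every $K<T$, suitable generators and a periodic load make it iterate any prescribed continuous piecewise affine self-map of a box. This yields systems with chaotic runs, and a system whose continued feasibility is undecidable.

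Known stability results for moving horizons rest on dissipativity under constant load [2] or on uniform regularity and decay of sensitivity [6], [7]. In the other direction, discounted optimal policies can be chaotic [8], and continuous piecewise affine maps can be represented by parametric linear programs [9]. Closest to our work, Löfberg [10] proves that global asymptotic stability of constrained linear model predictive control is undecidable, even at horizon one. These constructions have general objectives, dynamics, or constraints at their disposal. In (1), the objective is separable and the constraints are those of a network flow problem, so that horizon one is nonexpansive and all sustained growth of errors must come from replanning. Unlike the volatility studied in [11], ours involves no response of demand to prices.

Section II bounds the errors within one horizon. Section III gives the construction, Section IV derives its consequences, and Section V concludes. Proofs are in the Appendix.

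## II. Error Propagation within One Horizon

In this section, we compare two plans that start from different dispatches. Proposition 1 applies the cycle decomposition technique of Granot and Veinott [12] to (1).

**Proposition 1.** *Let $p_0$ and $p_0'$ have the same total output, and let $p$ and $p'$ be their plans for the same load. Then, for $1\le t\le T$,*

$$
\begin{aligned}
\|p_t-p'_t\|_\infty&\le \tfrac12\|p_0-p_0'\|_1,\\
\|p_t-p'_t\|_1&\le \bigl(1+\min\{t,T-t\}\bigr)\|p_0-p_0'\|_1 .
\end{aligned}\tag{2}
$$

*In particular, if $K=T$, then $\|p_{jT}-p'_{jT}\|_1$ is nonincreasing in $j$ as long as both runs are feasible.*

The first bound does not depend on $T$, so errors cannot build up along a single plan. For $K=1<T$, the second bound allows the error to double whenever the horizon moves. The next section shows that such growth occurs and can be repeated.

## III. Overlapping Horizons

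From now on, $1\le K<T$. We store numbers in the outputs of generators that ramp at full speed, since such a generator carries any deviation in its output into the next period.

### A. Setting prices through the load

We use the costs

$$
f_g(p)=c_gp+\frac{\epsilon}{2r_g}p^2,\qquad c_g\in\mathbb Z,\qquad 0<\epsilon T\sum_g \frac{\bar p_g}{r_g}<1, \tag{3}
$$

and refer to $c_g$ as the cost of unit $g$. Adding a constant to all $c_g$ changes no plan, so negative costs are harmless. Under (3), the plan solves the linear program (LP) with costs $c_g$, and the quadratic term only breaks ties. This is an instance of exact regularization [13], verified in Appendix B.

There are *slow* and *fast* units. Let $M$ be an integer that exceeds the total capacity of the slow units by at least one. The fast units have distinct costs, capacity $2M$, and ramp limit $3M$, which never binds. The load of a period is specified in one of two ways.

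- *Posted price $\pi$*, where $\pi$ is a fast cost. The load is $M$ plus the total capacity of the fast units cheaper than $\pi$. Whatever the slow units do, the fast unit of cost $\pi$ is marginal, that is, strictly between its bounds.
- *Target $q$ between $\pi$ and $\pi'$*, where $\pi<\pi'$ are consecutive fast costs and $|q|<M$. The load is $q$ plus the total capacity of the fast units of cost at most $\pi$. If the slow units produce exactly $q$, any price in $(\pi,\pi')$ supports the fast outputs. If they produce more, the fast unit of cost $\pi$ is marginal.

We install one fast unit for each price that is ever posted. A slow unit *rises* if $p_{t,g}=\min\{p_{t-1,g}+r_g,\bar p_g\}$ and *falls* if $p_{t,g}=\max\{p_{t-1,g}-r_g,0\}$.

The initial dispatch will depend on a parameter $y$. A unit, or a group of units, *holds* a function $z=z(y)$ if its total output is $z$ plus a constant independent of $y$. We write $z^+=\max\{z,0\}$.

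### B. Read and revision stages

Let $L$ be the smallest multiple of $K$ with $L\ge 2T$. We arrange the load in consecutive *stages* of the two types in Table I. The closing price of each stage is the opening price of the next, and it is posted in at least the first $T$ periods after the stage.

TABLE I. LOAD SCHEDULES, WITH $e=2L+T-K$ AND $H=T(2T+1)+1$.

| Stage | Periods within the stage | Load | Closing price |
|---|---|---|---|
| Read | $1,\dots,L-1$ | posted price $\beta$ | |
| | $L$ | target between $\beta$ and $\beta+T+1$ | $\beta+T+1$ |
| Revision | $1,\dots,L+T-1$ | posted price $\beta+2T+2$ | |
| | $L+T,\dots,e-1$ | posted price $\beta+T+1$ | |
| | $e$ | target between $\beta$ and $\beta+T+1$ | |
| | $e+1,\dots,3L$ | posted price $\beta+H$ | $\beta+H$ |

Each read stage introduces one or two slow units of cost $\beta+T$, whose ramp limits sum to one. There are no other slow units.

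A revision stage directly follows two read stages that introduce one unit each, first $W$ and then $Z$. Its $\beta$ is that of the first of these stages, so $c_W=\beta+T$ and $c_Z=\beta+2T+1$.

The *working units* of a stage are its new units, or $W$ and $Z$ for a revision. Propositions 2 and 3 describe their behavior. The proofs also show that, throughout the stage, every other slow unit rises if it was introduced earlier and falls if it is introduced later.

**Proposition 2.** *Suppose that the working units of a read stage start at zero and have $\bar p_g>Tr_g$. Let $P$ be the total output of the other slow units in the last period of the stage, and suppose that $\zeta:=q-P<1$. Then each working unit stays at zero before that period and produces $r_g\zeta^+$ in it.*

Suppose that the other slow units together hold $-z$, where $|z|\le 1/4$ for all $y$. We can then choose the constant $q$ so that $\zeta=1/2+z$, and the working units hold $r_gz$. We use this choice unless stated otherwise. We can also choose $q$ so that $\zeta=z$, and a single working unit holds $z^+$. We call this a *rectifying* read.

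Proposition 3 shows that a revision stage duplicates what $Z$ holds. It is the only step that needs the overlap.

**Proposition 3.** *Suppose that a revision stage starts with $W$ at $L+1/2$ and $Z$ at $1/2+z$, where $|z|\le1/4$, and that the other slow units together hold $-z$ in period $e$. Then the target can be chosen, independently of $y$, so that the stage ends with*

$$
p_W=4L-2K+\tfrac32+z,\qquad p_Z=L+\tfrac12+z,
$$

*provided that the capacities of $W$ and $Z$ exceed these values by more than $T$.*

The idea is as follows. In the horizon that ends at $e$, unit $Z$ is scheduled to reach zero and lose $z$. Unit $W$ therefore takes over $z$ in advance, to meet the target. The next horizon reveals a high price, and $Z$ turns around before reaching zero.

If a single other unit holds $-z$ and the rest hold $0$, the difference between two runs changes in one period from the pattern $(-1,1,0,0)$ to $(-1,1,1,-1)$. The entries belong to that unit, $Z$, $W$, and the marginal fast unit. Thus the factor 2 in (2) is attained.

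### C. Construction of a load cycle

Let $Y\subset\mathbb R^n$ be a compact box with nonempty interior, and let $\phi:Y\to Y$ be continuous and piecewise affine, with finitely many pieces. We build a load cycle that evaluates $\phi$.

*Capacities.* After its working stages, a rising unit has output $r_g(\nu+w)$, where $w\in[0,3/4]$ and $\nu$ is an integer that depends on time but not on $y$. To *release* the unit in a given period, we take the value of $\nu$ in that period and set

$$
\bar p_g=r_g(\nu-1/8). \tag{4}
$$

The unit then first reaches its capacity in that period, by a partial ramp, and holds $0$ while it stays there. Releasing a unit in a read stage means releasing it in the last period of that stage.

*Operations.* We maintain the invariant that, between operations, the slow units together hold $0$. Releasing units that hold $z$ in total then leaves the others holding $-z$. This gives three operations.

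1. *Add and split.* Release units holding $z_1,\dots,z_m$ in a read stage. The working unit holds $z=\sum_i z_i$. Alternatively, two working units hold $\alpha z$ and $(1-\alpha)z$, for any chosen $\alpha\in(0,1)$.
2. *Rectify.* Release a unit holding $z$ in a rectifying read, which gives $z^+$. A second read gives $z-z^+$ and restores the invariant.
3. *Copy.* Introduce $W$ by a read with no release and $\zeta=1/2$. Introduce $Z$ by a read that releases a unit holding $z$. After a revision stage, both hold $z$. A further read gives $-z$ and restores the invariant.

Additive constants are free, so operations 1 and 3 produce any affine function of the quantities held, in as many copies as needed. Every continuous piecewise affine function on $Y$ is a maximum of minima of its affine pieces [14]. Also, $\max\{a,b\}=b+(a-b)^+$ and $\min\{a,b\}=a-(a-b)^+$. Hence a finite sequence of operations leads from units holding $y_1,\dots,y_n$ to units holding $\phi_1(y),\dots,\phi_n(y)$, along with some leftover units.

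The operations are positively homogeneous. We multiply all quantities by a rational $\kappa\in(0,1]$ so small that every quantity read, including those in the next paragraph, is at most $1/4$ in absolute value on $Y$.

*Input and output.* We use $n$ *memory units* with ramp limit 1. Define the initial dispatch $\iota(y)$ by giving memory unit $i$ the output

$$
iL+\tfrac12+\kappa y_i. \tag{5}
$$

The cheapest fast unit brings the total to $M$, and all other units are at zero. The stages open at price $0$ and come in this order:

- First come $n+1$ read stages. The first reads $-\kappa\sum_i y_i$ and establishes the invariant. Memory unit $i$ is falling and reaches zero in period $iL+1$, so stage $i+1$ reads $\kappa y_i$.
- Next come the operations that compute $\kappa\phi(y)$.
- Last come $n$ read stages whose working units are the memory units $n,\dots,1$. By operation 1, memory unit $i$ reads $\kappa\phi_i(y)$.

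*Reset.* Let the stages end in period $D$ with closing price $\bar\beta$, and put

$$
B=D+L,\qquad A=2B,\qquad N=3B .
$$

All leftover units are released in period $B$, and the memory units have capacity $N$. We post $\bar\beta$ in periods $D+1,\dots,A+T-1$ and $-T\bar\beta$ in periods $A+T,\dots,N$. The load then repeats.

Proposition 4 is our main result.

**Proposition 4.** *Let $1\le K<T$, and let $\phi$ be a continuous piecewise affine self-map of the box $Y$. There exist generators with strictly convex quadratic costs, a load whose period $N$ is a multiple of $K$, and an injective affine map $\iota$ such that, for every $y\in Y$, the run from $\iota(y)$ is feasible forever and*

$$
p_{jN}=\iota\bigl(\phi^j(y)\bigr),\qquad j=0,1,2,\dots
$$

*The number of generators and the ratio $N/T$ are bounded in terms of $\phi$ alone. If $Y$ and $\phi$ have rational data, so does the system.*

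The class of maps cannot be enlarged for strictly convex quadratic costs, because the solution of such a QP is a continuous piecewise affine function of its right-hand side [15].

## IV. Consequences

### A. Tracking a strongly regular path

We first apply Proposition 4 to the tent map $\phi(y)=1-|2y-1|$ on $[0,1]$. As in [1], strong regularity is obtained from the linear independence constraint qualification (LICQ) and the strong second-order sufficient conditions [4, Theorem 4.1].

**Proposition 5.** *For every $1\le K<T$, the system for the tent map can be chosen with $O(1)$ generators, $N=O(T)$, and the following properties.*

*(i) For almost every $y\in[0,1]$, the points $p_{jN}$ of the run from $\iota(y)$ are dense in the segment $\iota([0,1])$, and every horizon problem of the run is strongly regular at its solution.*

*(ii) The run from $\iota(2/3)$ is $N$-periodic, and all its horizon problems are strongly regular. Its distance to the run from any other point of the segment doubles in each cycle, until the outputs of the memory unit differ by more than $\kappa/6$.*

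*(iii) If the loads, capacities, ramp limits, and initial dispatch are multiplied by $h\in(0,1]$ and the cost functions are kept, then these runs are multiplied by $h$, and strong regularity is preserved.*

An error of the kind in (ii) arises if, just once, the last ramp of the memory unit in a cycle falls slightly short of its limit and the marginal unit compensates. Under the scaling in (iii), all changes in loads and bounds are $O(h)$. Yet this one error, however small, grows beyond $\kappa h/6$, even if all later horizons are solved exactly.

Second-order tracking of each horizon problem therefore does not imply second-order tracking of the exact run. This does not contradict [1, Proposition 4], which compares solutions for the same parameter.

### B. Feasibility of the moving horizon

One purpose of looking ahead is to avoid running out of ramp capability. Proposition 6 shows that no algorithm can always tell whether the look-ahead will succeed. Its proof combines Proposition 4 with counter machines [16] and the known idea of simulating machines by piecewise affine maps [17].

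**Proposition 6.** *For every $1\le K<T$, there exist fixed generators with strictly convex quadratic costs and a fixed periodic load, all with rational data, for which the following problem is undecidable: given a rational initial dispatch, does its run reach an infeasible horizon? The problem remains undecidable for initial dispatches from which some schedule serves the load forever.*

### C. AC networks

The same runs occur on an AC network if all our generators are attached to one bus and each horizon is solved globally. Assume that the real injections at the other buses and all reactive loads are constant, and that the network and reactive power constraints of [1] define a nonempty compact set. Let $E$ be the least real power that the network can draw from the generator bus, and place the real load $d_t-E$ there. Every AC-feasible dispatch then has $\sum_g p_{t,g}\ge d_t$, and every feasible point of (1) is AC-feasible.

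The multipliers of (1) can be chosen uniformly bounded: they can be supported on linearly independent constraints, and the cost gradients are bounded. After adding a large constant to all $c_g$, all the balance prices are positive. The plan then also solves, uniquely, the relaxation with $\sum_g p_{t,g}\ge d_t$, so it is the globally optimal real dispatch of the AC problem. The infeasibility in Proposition 6 is a shortage of generation, so it persists too. We do not claim strong regularity of the AC problem.

## V. Conclusion

We have determined when a moving horizon of ramp-constrained dispatch problems on one bus can amplify its own errors. Without overlap, the $\ell_1$ error cannot grow from one horizon to the next. With any overlap, suitable generators and a periodic load realize any continuous piecewise affine dynamics on a box, including chaos and universal computation. These are worst-case results: the systems have nearly linear costs and loads tailored to $T$ and $K$. We have not determined how often errors grow under realistic data.

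## Appendix

### A. Proof of Proposition 1

Let $\delta_t=p'_t-p_t$ for $0\le t\le T$. Form a graph with nodes $(t,g)$ for $1\le t\le T$ and $g\in\mathcal G$, and with hubs $o_0,\dots,o_{T+1}$. Identify $(0,g)$ with $o_0$ and $(T+1,g)$ with $o_{T+1}$. There are two kinds of arcs:

- the output arc $(t,g)\to(t+1,g)$ carries $\delta_{t,g}$, for $0\le t\le T$;
- the ramp arc $o_t\to(t,g)$ carries $\delta_{t,g}-\delta_{t-1,g}$, for $1\le t\le T$.

Since $\sum_g\delta_{t,g}=0$ for all $t$, this is a circulation. It therefore equals $\sum_j a_j\gamma^j$, where $a_j>0$ and each $\gamma^j$ is the signed incidence vector of a simple cycle whose signs agree with those of the circulation.

Suppose that $\gamma^j$ avoids $o_0$. Then $p+a_j\gamma^j$ and $p'-a_j\gamma^j$, read on the output arcs, are feasible for their respective problems. Indeed, they meet the load, and each output and ramp lies between its values in $p$ and $p'$. By convexity of each $f_g$, their total cost is at most that of $p$ and $p'$. Every cycle contains an output arc, so this contradicts uniqueness of the plans.

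Thus every cycle uses exactly two arcs at $o_0$, and $\sum_j a_j=\|\delta_0\|_1/2$. This proves the first bound.

The output arcs of period $t$ separate $o_0,\dots,o_t$ from $o_{t+1},\dots,o_{T+1}$. A simple cycle that uses $2m$ of these arcs visits each side $m$ times. Each visit enters and leaves along different generators, so it passes through a hub. Hence $m\le 1+\min\{t,T-t\}$, which proves the second bound. ∎

### B. Certifying a plan

Assume (3), and let $p$ be the plan. Suppose that a feasible $p'$ has lower linear cost, and decompose $p'-p$ as in Appendix A. Some cycle has negative linear cost, which is at most $-1$ by integrality. That cycle is a feasible direction at $p$. The derivative of the quadratic part along it is at most $\epsilon T\sum_g\bar p_g/r_g<1$, which contradicts optimality. Hence the plan minimizes $\sum_{t,g}p_{t,g}^2/r_g$ over the solutions of the LP.

Given prices $\lambda_t$, call $\mu_t=\lambda_t-c_g$ the *margins* of unit $g$. A *best response* maximizes $\sum_t\mu_tp_{t,g}$ subject to the unit's own ramp and bound constraints. By Lagrangian duality, if one feasible point consists of best responses, then the LP solutions are exactly the feasible points that consist of best responses.

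In a period with a posted price, we always take that price as $\lambda_t$. The fast outputs follow from the slow ones by merit order. For the slow units we use two rules.

**(R1)** If all margins are positive, the only best response is to rise. If all are negative, it is to fall. These are the pointwise largest and smallest feasible trajectories.

**(R2)** Let $m_t=\sum_{s\ge t}\mu_s$, summed within the horizon. Up to a constant, the profit is $\sum_t m_t(p_{t,g}-p_{t-1,g})$. If some feasible trajectory ramps by $r_g\operatorname{sgn}m_t$ whenever $m_t\ne0$, then the best responses are exactly such trajectories.

Stage lengths are multiples of $K$. A horizon that begins in a stage is therefore executed within it, and beyond the stage it sees only the closing price. The prices used below for such a horizon lie between $\beta$ and the closing price. Nonworking slow units have costs outside this interval, so by (R1) the earlier ones rise and the later ones fall.

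### C. Proof of Proposition 2

We argue by induction over the horizons that begin in the stage, numbering periods within it. If a horizon ends before period $L$, the working units stay at zero by (R1).

Otherwise it ends in period $L+m$, where $0\le m\le T-1$. The margins of a working unit are $-T$ before period $L$ and $1$ after it. Its profit is at most

$$
-T\sum_{t<L}p_{t,g}+(\mu_L+m)p_{L,g}+r_g\frac{m(m+1)}2,
$$

with equality exactly when it ramps up at full speed after period $L$. Its capacity permits this from any $p_{L,g}\le r_g$.

If $\zeta<0$, take $\lambda_L=\beta$. Then $\mu_L+m<0$, so the only best response stays at zero through period $L$ and then rises. The slow output $P$ exceeds $q$, which agrees with this price.

If $\zeta\ge0$, take $\lambda_L=\beta+T-m$, which lies strictly between the two fast costs. Then $\mu_L+m=0$. The best responses stay at zero before period $L$, take any value in $[0,r_g]$ in that period, and then rise. The LP solutions are those in which the working units have $\sum_gp_{L,g}=\zeta$, and they all have the same fast outputs. By the Cauchy–Schwarz inequality, each sum $\sum_g(p_{L,g}+jr_g)^2/r_g$, for $0\le j\le m$, is minimized at $p_{L,g}=r_g\zeta$. ∎

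### D. Proof of Proposition 3

Number the periods within the stage, and consider the horizon $k+1,\dots,k+T$, where $k$ is a multiple of $K$. None of the trajectories of $W$ and $Z$ below exceeds the claimed final output by more than $T$, so their capacities do not bind.

*Case 1: $k\le L-K$.* All prices are $\beta+2T+2$, and both units rise. Unit $Z$ reaches $L+1/2+z$ in period $L$.

*Case 2: $L\le k\le 2L-2K$.* The horizon ends before $e$, and its last price is $\beta+T+1$. Unit $W$ rises by (R1). The margins of $Z$ are $1$ before period $L+T$ and $-T$ from then on. If they are all $-T$, it falls by (R1).

Otherwise, $k+T\le L+2T-2<2L$, so the full-speed descent $p_{t,Z}=2L-t+1/2+z$ stays positive. Every $m_t$ is at most $(T-1)-T<0$, so $Z$ falls by (R2).

*Case 3: $k=2L-K$.* The horizon ends at $e$. Since $k+1\ge L+T$, its first $T-1$ prices are $\beta+T+1$. Take $\lambda_e=\beta+1$.

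Unit $Z$ falls by (R1). It produces $1/2+z$ in period $2L$ and is scheduled at zero afterward. In particular, it is scheduled at zero in period $e$, because $K<T$ gives $e>2L$.

The margins of $W$ are $1,\dots,1,1-T$. Thus $m_{k+1}=0$ and all later $m_t$ are negative. Starting from $3L-K+1/2$, its best responses take an arbitrary first step $\sigma\in[-1,1]$ and then descend at full speed, staying positive. The total slow output in period $e$ is therefore $C+\sigma-z$ for a constant $C$.

Choose $q=C$. Since $\lambda_e$ lies strictly between the two fast costs, the unique LP solution has $\sigma=z$. This plan is executed through period $2L$, where

$$
p_{2L,W}=3L-2K+\tfrac32+z,\qquad p_{2L,Z}=\tfrac12+z .
$$

*Case 4: $2L\le k<e$.* The horizon contains $e$ and ends after it. Take $\lambda_e=\beta$. All margins of $W$ and $Z$ are at least $-(2T+1)$, and the last is at least

$$
H-(2T+1)=(T-1)(2T+1)+1.
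$$

Hence every $m_t$ is positive, and both units rise by (R2). Their outputs in period $e$ exceed those planned in Case 3. The slow output therefore exceeds $q$, which agrees with $\lambda_e=\beta$.

*Case 5: $k\ge e$.* All prices are $\beta+H$, and both units rise.

Rising from period $2L$ to period $3L$ gives the claimed outputs. ∎

### E. Proof of Proposition 4

Every slow unit other than a memory unit is released at least $L$ periods after its last working stage, and no later than period $B$. By (4),

$$
T<L-\tfrac18\le \bar p_g/r_g<B .
$$

The capacities of units $W$ and $Z$ exceed their outputs at the end of their revision stage by at least $L-7/8>T$. The memory units are at zero before their own read stages begin. Thus Propositions 2 and 3 apply to each stage in turn. Memory unit $i$ produces $1/2+\kappa\phi_i(y)$ in period $D-(i-1)L$ and rises afterward.

It remains to verify the reset. All slow costs lie in $(0,\bar\beta)$. A horizon with $D\le k\le A-K$ sees only the price $\bar\beta$, so all slow units rise through period $A$. In that period, memory unit $i$ produces

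$$
A-D+(i-1)L+\tfrac12+\kappa\phi_i(y), \tag{6}
$$

and the other slow units are at capacity. Each of these outputs exceeds $Tr_g$.

We claim that all slow units fall in every horizon with $A\le k\le N-K$. Such a horizon contains no target. If $k+1\ge A+T$, all margins are negative and (R1) applies.

Otherwise the horizon contains period $A+T$. By induction, the unit has been falling since period $A$, and its falling trajectory descends at full speed through period $A+T$. Any feasible trajectory exceeds it by some $\eta\ge0$ with $\eta_t\le\eta_{A+T}$ for $t\le A+T$. The extra profit is at most

$$
(T-1)\bar\beta\,\eta_{A+T}-T\bar\beta\,\eta_{A+T}+\sum_{t>A+T}\mu_t\eta_t .
$$

The margins in the last sum are negative, so this is negative unless $\eta=0$. The claim follows.

After $N-A=B$ periods of falling, (6) becomes $iL+1/2+\kappa\phi_i(y)$, and the other slow units are at zero. The lowest price is posted in period $N$, so the cheapest fast unit brings the total to $M$. Hence $p_N=\iota(\phi(y))$, and the argument repeats.

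The sequence of stages depends only on $\phi$, and $L<3T$. This gives the bounds on the number of generators and on $N/T$. For rational $Y$ and $\phi$, all splitting ratios and targets are rational, and $\epsilon$ can be chosen rational. ∎

### F. Proof of Proposition 5

Compute the tent map as $2y-2(2y-1)^+$, with one rectifying read. We show that LICQ holds for every plan of the cycle from $\iota(y)$ when $y\neq1/2$. In that case no read has $\zeta=0$.

Consider a vanishing linear combination of the active constraint gradients. If a fast unit is marginal in period $t$, its output appears in no active inequality. The coefficient of the balance equation of that period is then zero.

At most one balance equation remains. It belongs to a read target with $0<\zeta<1$, or to period $e$ in Case 3. In either case, a working unit takes a partial ramp at or before the target, and it stays strictly between its bounds from that period on. Raising all its outputs from that period on by the same amount is orthogonal to every active inequality gradient. It is not orthogonal to the remaining balance gradient, whose coefficient must therefore vanish too.

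The active inequalities now separate by unit. The active ramp constraints of a unit join consecutive periods into chains, one of which may start at the fixed period $k$. No full ramp in our plans ends at a bound:

- capacities are reached by partial ramps, by (4);
- units falling from capacity reach zero by a step of $7r_g/8$;
- the memory unit and the units $Z$ reach zero from a value in $[1/4,3/4]$.

So only the first period of a chain can be fixed or have an active bound. Working backward along each chain, all coefficients vanish. This proves LICQ. The Hessian is positive definite, and strong regularity follows from [4, Theorem 4.1].

The tent map is ergodic for Lebesgue measure, so almost every orbit is dense. Only countably many orbits meet $1/2$. This proves (i).

If $|y-2/3|\le1/6$, then $\phi(y)-2/3=-2(y-2/3)$. Together with (5), this proves (ii).

For (iii), substituting $p=h\hat p$ and dividing the objective by $h$ gives the original problem with $\epsilon h$ in place of $\epsilon$. Condition (3) still holds, so the plans in $\hat p$ and their active sets are unchanged. ∎

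### G. Proof of Proposition 6

A step of a two-counter machine either increments a counter, or branches on whether a counter is zero and decrements it if it is not. There is a fixed such machine for which halting from a given configuration is undecidable [16]. Number its states $0,\dots,m$, where $0$ is the halting state and leaves the configuration unchanged. Encode state $s$ with counters $a,b$ as

$$
y=(3s,\,2^{-a},\,2^{-b})\in Y:=[0,3m]\times[0,1]^2 .
$$

The boxes $\{3s\}\times I\times J$, with $I,J\in\{[0,1/2],\{1\}\}$, are disjoint. On each of them, one step of the machine is given by a rational affine map into $Y$. These boxes are faces of the grid with vertices $\{0,3,\dots,3m\}\times\{0,1/2,1\}^2$, and they contain all its vertices. Triangulate the grid cells without new vertices and interpolate. This gives a rational continuous piecewise affine map $\phi:Y\to Y$ that performs one step on encodings. The coordinate sum of an encoding is at most $2$ in the halting state and exceeds $3$ otherwise.

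Apply Proposition 4 to $\phi$. In every horizon containing period $A$, all slow units rise. Their total output in that period is therefore the largest attainable, and by (6) it equals $C+\kappa\sum_i\phi_i(y)$ for a constant $C$. Let $F$ be the total fast capacity. Replace the load of period $A$ in each cycle by

$$
F+C+\tfrac52\kappa .
$$

If $\phi(y)$ encodes a nonhalting configuration, the fast unit of cost $\bar\beta$ is still marginal in period $A$. The same prices apply, and the slow outputs are unchanged. If $\phi(y)$ encodes a halting configuration, the load exceeds the attainable generation, and the first horizon containing period $A$ is infeasible. Thus the run from $\iota(y)$ reaches an infeasible horizon exactly when the machine halts.

Finally, consider the schedule in which all slow units rise forever from $\iota(y)$. The fast units can balance any slow output in a period with a posted price or a target. In each modified period, the memory units produce at least $A$ and the other slow units are at capacity. By (6), their total is at least $C+3(L-1/2)>C+5\kappa/2$, so the fast units can balance these periods too. This schedule serves the load forever. ∎
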